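# OPTIMAL ESTIMATES IN STOCHASTIC PROGRAMS WITH MULTIVARIATE STABLE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ independent observations come from a nondegenerate $\alpha$–stable distribution on $R^s$, $s\ge2$, $0<\alpha<2$, with an arbitrary spectral measure. We prove that the minimax rate for estimating this distribution in total variation is $N^{-1/2}$ if $\alpha>s-1$, $N^{-1/2}\log N$ if $\alpha=s-1$, and $N^{-\alpha/(\alpha+s-1)}$ if $\alpha<s-1$. For $\alpha>1$ the same rates are optimal, in probability, for the Wasserstein metric relative to the scale of the distribution. One estimator, which needs only a lower bound on $\alpha$, attains these rates with exponential deviation bounds. It solves every stochastic program with bounded costs (for $\alpha>1$, also with Lipschitz costs) at the same rate. In the worst case over such programs, no decision rule is faster.

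**Keywords.** Stochastic optimization, heavy tails, stable distributions, stability, minimax rate, Wasserstein metric.

**JEL Classification:** C44 **AMS Classification:** 90C15, 62G05, 60E07

## 1 Introduction

Portfolios and reserves have to be chosen before a random vector $\xi\in R^s$ is observed, and its distribution $F$ is known only through data. Let $X$ be a nonempty set of decisions and $g_0(x,z)$ a cost, measurable in $z$. The one–stage problem reads:

Find
$$\varphi(F)=\inf\{\mathsf E_Fg_0(x,\xi)\,|\,x\in X\}.\tag{1}$$

We assume that $\varphi(F)$ is finite. Write $\|\cdot\|$ for the total variation norm and $W$ for the Wasserstein metric of order one. For every $x$,
$$|\mathsf E_Fg_0(x,\xi)-\mathsf E_Gg_0(x,\xi)|\le\begin{cases}L\|F-G\|&\text{if }|g_0|\le L,\\ L\,W(F,G)&\text{if }g_0(x,\cdot)\text{ is }L\text{–Lipschitz.}\end{cases}\tag{2}$$
A good estimate of $F$ in these metrics therefore serves all such problems at once.

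Usually $F$ is replaced by the empirical distribution $F^N$ of an independent sample $\xi^1,\dots,\xi^N$. Kaňková [11] studied the rate of $\varphi(F^N)$ under Pareto tails by passing to one–dimensional marginals. Her conditions require a tail index above 2, whereas the stable Paretian models of finance [17] have index $\alpha<2$. Moreover, her bound by the coordinate marginals [11, Proposition 1] needs a further assumption, such as a common copula. For symmetric $\zeta$, the vectors $(\zeta,\zeta)$ and $(\zeta,-\zeta)$ have equal marginals and are distinguished by the cost $|z_1-z_2|$.

For a nondegenerate stable $F$ with $1<\alpha<2$, the empirical distribution converges slowly. The density of $F$ is bounded, so $W(F^N,F)\ge cN^{-1/s}$, and the sample mean already has an error of order $N^{1/\alpha-1}$. General upper bounds of this kind are in [6], [10]. We ask what the best rate is when the stability of $F$ is used. For $s\ge2$ the question is nonparametric, because the spectral measure of $F$ is an arbitrary finite measure on the sphere.

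For $s=1$ maximum likelihood is root–$N$ consistent [9]. For $s\ge2$ estimators have been built from characteristic functions, extreme observations, projections and spherical harmonics [16], [3], [14], [15]. The dependence of a stable density on its spectral measure was studied in [2], [5]. We are not aware of an earlier minimax rate for the whole family.

We show that the answer is
$$r_N(\alpha)=\sum_{j\ge0}\min\{2^{j(s-1-\alpha)/2}N^{-1/2},\,2^{-j\alpha}\}.\tag{3}$$
For fixed $s\ge2$ and $0<\alpha<2$, this is of order

- $N^{-1/2}$ if $s=2$ and $\alpha>1$;
- $N^{-1/2}\log N$ if $s=2$ and $\alpha=1$;
- $N^{-\alpha/(\alpha+s-1)}$ otherwise.

The term $j$ in (3) belongs to the shell of radius $2^j$. This shell has probability of order $2^{-j\alpha}$ and contains about $2^{js}$ unit cells. Self–similarity ties together the cells on one ray, which leaves $2^{j(s-1)}$ unknowns.

The main tool is a linear stability bound for suitably normalized stable distributions. It is expressed through one–dimensional marginals, now taken in all directions. Several ideas that we use are classical: minimum distance estimation [7] (see [13] for infinitely divisible laws), the absorption argument from the proof of Wiener's lemma, and Assouad's hypercube method [19].

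## 2 Auxiliary Assertions

Fix $s\ge2$ and $\alpha_0\in(0,2)$. Unless stated otherwise, positive constants $c,C$ depend only on $s$ and $\alpha_0$.

For a finite complex measure or an integrable function $\mu$, put $\hat\mu(u)=\int e^{i\langle u,z\rangle}\mu(dz)$ and $\|\hat\mu\|_A=\|\mu\|$. The norm $\|\cdot\|_A$ is submultiplicative and dominates the supremum norm. It is invariant under the dilations $S_\lambda f(u)=f(\lambda u)$. If $\xi$ has distribution $P$, then $P_{(\lambda)}$ denotes that of $\lambda\xi$.

Fix smooth real radial functions $\chi,\chi_1$ as follows:

- $\chi$ is supported in $\{1/2\le|u|\le2\}$, and $\sum_{l\in Z}\chi(2^{-l}u)=1$ for $u\ne0$;
- $\chi_1$ equals 1 on this annulus and is supported in $\{1/4\le|u|\le4\}$.

Let $k,k_1$ be the Schwartz functions with $\hat k=\chi$ and $\hat k_1=\chi_1$.

We recall the following facts [18]. An $\alpha$–stable $F$ has $\hat F=e^{-\psi_F}$, with a continuous exponent $\psi_F$ vanishing at 0. Positive multiples of $\psi_F$ are again $\alpha$–stable exponents. The function $\operatorname{Re}\psi_F$ is even and homogeneous of degree $\alpha$, and its square root is subadditive. For fixed $u$, the function $\lambda\mapsto\psi_F(\lambda u)$, $\lambda>0$, is a linear combination of $\lambda$ and $\lambda^\alpha$ (of $\lambda$ and $\lambda\log\lambda$ if $\alpha=1$). By the Lévy–Khintchine formula, $\psi_F$ is a smooth function plus the transform of a finite measure. Hence $\|\chi S_\lambda\psi_F\|_A<\infty$.

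We call $F$ *nondegenerate* if $\operatorname{Re}\psi_F(u)>0$ for $u\ne0$. Its *scale* is $\sigma(F)=\max_{|u|=1}(\operatorname{Re}\psi_F(u))^{1/\alpha}$. Let $\mathcal S$ be the set of all nondegenerate stable distributions with index in $[\alpha_0,2]$, and let
$$\mathcal K(\varepsilon,\kappa)=\{F\in\mathcal S:\ |\psi_F(u)|\le\varepsilon\text{ for }|u|\le1,\quad\operatorname{Re}\psi_F(u)\ge\kappa\text{ for }|u|=1\}.$$

Every distribution $P$ satisfies the truncation inequality
$$\mathsf E_P\min(1,|\xi|^2/\rho^2)\le C\sup_{|u|\le1/\rho}|1-\hat P(u)|.\tag{4}$$
Suppose that $F$ is $\alpha$–stable, $\operatorname{Re}\psi_F\le s^2$ on the unit sphere, and $F\{|z|\le\rho_0\}\ge1/2$. Apply (4) to the difference of two independent copies $\xi,\xi'$. For $\rho\ge2\rho_0$ this gives $\frac12F\{|z|>\rho\}\le P\{|\xi-\xi'|>\rho/2\}\le C\rho^{-\alpha}$. Consequently
$$F\{|z|>\rho\}\le C(s,\rho_0)\,\rho^{-\alpha},\qquad\rho>0.\tag{5}$$
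If $\varepsilon$ is small, then by (4) the bound (5) holds, with $\rho_0=1$, for every stable distribution with $|\psi_F|\le\varepsilon$ on the unit ball.

### 2.1 Stability

For distributions $P,Q$ define
$$T_P=\int_1^2S_\lambda\hat P\,d\lambda,\qquad\mathcal N(f)=\sum_{j=0}^2\|\chi\,S_{2^j}f\|_A,\qquad D(P,Q)=\mathcal N(T_P-T_Q).$$
The number $T_P(u)$ depends only on the distribution of $\langle u,\xi\rangle$. Since $\|k(\cdot-y)-k(\cdot-y')\|\le C\min(1,|y-y'|)$, we have
$$D(P,Q)\le C\min\{\|P-Q\|,\,W(P,Q)\}.\tag{6}$$

We shall reverse (6) for stable distributions. The first step is that three dilates of a difference of exponents determine all the others, even when the two indices differ. Put
$$\alpha_*=\min(\alpha_0,1),\qquad\alpha_1=\frac{1+\alpha_0}2,\qquad w_\beta(\lambda)=(1+|\log\lambda|)^2\max(\lambda^\beta,\lambda^2).$$

**Lemma 1.** Let $F,G\in\mathcal S$, $\Delta=\psi_F-\psi_G$ and $\lambda>0$. Then

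1. $\|\chi S_\lambda\Delta\|_A\le Cw_{\alpha_*}(\lambda)\,\mathcal N(\Delta)$;
2. $\mathcal N(\Delta)\le C\,\mathcal N\big(\int_1^2S_v\Delta\,dv\big)$;
3. if $\alpha_0>1$, and $\Delta^0$ is the difference of the exponents after $F$ and $G$ are centred at their means, then $\|\chi S_\lambda\Delta^0\|_A\le Cw_{\alpha_1}(\lambda)\,\mathcal N(\Delta)$.

**Proof.** Let $\alpha,\alpha'$ be the two indices. Consider the nodes $2,2^\alpha,2^{\alpha'}\in[2^{\alpha_*},4]$, counted with multiplicity. For fixed $u$, the function $t\mapsto\Delta(2^tu)$ is a linear combination of the functions $\partial_x^i(x^t)$, where $x$ is a node and $i$ is less than its multiplicity.

For a smooth function $m$ on $[2^{\alpha_*},4]$, let $c_0+c_1x+c_2x^2$ be its Hermite interpolant at the nodes. Put $m(S)\Delta=\sum_jc_jS_{2^j}\Delta$. Newton's formula gives
$$|c_j|\le C\max_{i\le2}\sup|m^{(i)}|.\tag{7}$$
The polynomial $(x-2)(x-2^\alpha)(x-2^{\alpha'})$, evaluated at $S_2$, annihilates $\Delta$. Hence $(m_1m_2)(S)\Delta=m_1(S)m_2(S)\Delta$. For $m_\lambda(x)=x^{\log_2\lambda}$, the interpolation conditions say exactly that $m_\lambda(S)\Delta=S_\lambda\Delta$. Now (7) gives assertion 1.

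Next, $\int_1^2S_v\Delta\,dv=m(S)\Delta$, where $m=\int_1^2m_v\,dv\ge1$. Thus $S_{2^j}\Delta=(x^j/m)(S)\,m(S)\Delta$, and (7) gives assertion 2.

Finally, let $\zeta$ be smooth, equal to 0 for $x\le2^{\alpha_1}$ and to 1 for $x\ge2^{\alpha_0}$. The centred exponents are homogeneous of degrees $\alpha,\alpha'$, and $\Delta-\Delta^0$ is linear. Therefore $S_\lambda\Delta^0=(\zeta m_\lambda)(S)\Delta$, and (7) gives assertion 3. □

**Proposition 1.** There exists $\varepsilon\in(0,1/2]$, depending only on $s$ and $\alpha_0$, with the following property. If $\kappa>0$ and $F,G\in\mathcal K(\varepsilon,\kappa)$, then
$$\|F-G\|\le C_\kappa D(F,G).$$
If, moreover, $\alpha_0>1$, then also $W(F,G)\le C_\kappa D(F,G)$.

**Proof.** For $0\le t\le1$, let $Q^t$ be the infinitely divisible distribution with exponent $t\psi_F+(1-t)\psi_G$. Then
$$\hat F-\hat G=-\Delta\,q,\qquad\Delta=\psi_F-\psi_G,\qquad q=\int_0^1\widehat{Q^t}\,dt.\tag{8}$$

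*Step 1: $D$ controls $\Delta$.* On the unit ball $|1-\widehat{Q^t}|\le\varepsilon$. By (4), for $\lambda\le8$,
$$\|\chi_1S_\lambda(1-\widehat{Q^t})\|_A=\|k_1-k_1*Q^t_{(\lambda)}\|\le C\,\mathsf E_{Q^t}\min(1,|\xi|)\le C\sqrt\varepsilon.$$
By (8),
$$\int_1^2S_v\Delta\,dv=-(T_F-T_G)+\int_1^2S_v\Delta\cdot S_v(1-q)\,dv.$$
Since $\chi=\chi\chi_1$, assertions 2 and 1 of Lemma 1 yield
$$\mathcal N(\Delta)\le CD(F,G)+C\sqrt\varepsilon\,\mathcal N(\Delta).$$
Here $\mathcal N(\Delta)<\infty$, and $C$ does not depend on $\varepsilon$ or $\kappa$. Fix $\varepsilon$ so small that $C\sqrt\varepsilon\le1/2$ and (5) applies. Then
$$\mathcal N(\Delta)\le CD(F,G).\tag{9}$$

*Step 2: high frequencies.* For the rest of the proof constants may depend on $\kappa$. We claim that
$$\|\chi_1S_\lambda\widehat{Q^t}\|_A\le C\min(1,\lambda^{-4}).\tag{10}$$
This is clear for $\lambda\le1$, so let $\lambda>1$. The distribution $Q^t$ has a convolution factor $P$ with exponent $\psi_F/2$ or $\psi_G/2$. It suffices to bound $\|k_1*P_{(\lambda)}\|$.

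By Plancherel's theorem, the $L^2$ norm of $k_1*P_{(\lambda)}$ is at most $C\exp(-c\lambda^{\alpha_0})$. By (5), its $L^1$ norm outside the ball of radius $\rho\ge1$ is at most $C\lambda^2\rho^{-\alpha_0}$. Hence
$$\|k_1*P_{(\lambda)}\|\le C\rho^{s/2}\exp(-c\lambda^{\alpha_0})+C\lambda^2\rho^{-\alpha_0}.$$
The choice $\rho=\lambda^{6/\alpha_0}$ proves (10).

*Step 3: summation.* Define $\mu_l$ by $\hat\mu_l=\chi(2^{-l}\cdot)(\hat F-\hat G)$. By (8), (10) and Lemma 1,
$$\|\mu_l\|\le\|\chi S_{2^l}\Delta\|_A\,\|\chi_1S_{2^l}q\|_A\le Cw_{\alpha_*}(2^l)\min(1,2^{-4l})\,\mathcal N(\Delta).$$
These bounds are summable over $l\in Z$. Comparing Fourier transforms, we get $\sum_l\mu_l=F-G$. With (9), this proves the first assertion.

Now let $\alpha_0>1$. The coefficients of the linear function $\Delta-\Delta^0$ are, up to a factor $\pm i$, the differences of the means. By Lemma 1, the means therefore differ by at most $C\mathcal N(\Delta)$.

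Let $F^0,G^0$ be the centred distributions and $\mu_l^0$ the corresponding pieces. Translations do not affect (10). Thus $\|\mu^0_l\|$ obeys the bound above with $w_{\alpha_1}$ in place of $w_{\alpha_*}$.

Put $k_{1,l}=2^{ls}k_1(2^l\cdot)$. Then $\mu_l^0=k_{1,l}*\mu_l^0$ and $\int k_{1,l}=0$. For a bounded 1–Lipschitz function $h$ this gives
$$\Big|\int h\,d\mu_l^0\Big|\le\sup|k_{1,l}*h|\cdot\|\mu_l^0\|\le C2^{-l}\|\mu_l^0\|.$$
Since $\alpha_1>1$, the sum over $l$ is at most $C\mathcal N(\Delta)$. Kantorovich duality gives $W(F^0,G^0)\le C\mathcal N(\Delta)$, and (9) completes the proof. □

### 2.2 Empirical Estimates

From now on $\varepsilon$ is the number from Proposition 1. To apply that proposition, we first have to find suitable coordinates from the data. Let $d(P,Q)$ be the supremum of $|P(H)-Q(H)|$ over all half–spaces $H$. This distance is invariant under invertible affine maps. We write $BF$ for the image of $F$ under a map $B$.

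**Proposition 2.** There exist $\kappa,\eta>0$, depending only on $s$ and $\alpha_0$, such that every $G\in\mathcal S$ admits an invertible affine map $B_G$ with the following property. If $F\in\mathcal S$ and $d(F,G)\le\eta$, then $B_GF\in\mathcal K(\varepsilon,\kappa)$.

**Proof.** Let $G$ have index $\alpha$, and put $n(u)=(\operatorname{Re}\psi_G(u))^{1/\alpha}$. Choose $v_1,\dots,v_s$ on the compact set $\{n=1\}$ so as to maximize the absolute value of their determinant. Maximality and subadditivity give
$$\max_i|u_i|^{\alpha/2}\le n\Big(\sum_iu_iv_i\Big)^{\alpha/2}\le\sum_i|u_i|^{\alpha/2}.$$
After a linear map, therefore, $1/s\le\operatorname{Re}\psi_G\le s^2$ on the unit sphere.

Apply (4) to the difference of two independent copies. By Fubini's theorem, some ball of a fixed radius $\rho_0$ has probability at least $1/2$. Move its centre to the origin, so that (5) holds. Then multiply by a fixed small number so that $|1-\hat G|\le\varepsilon/4$ on the unit ball. This defines $B_G$ with $B_GG\in\mathcal K(\varepsilon/2,2\kappa)$ for a fixed $\kappa>0$.

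We may now assume that $B_G$ is the identity. For $|u|\le1$, the distribution functions of $\langle u,\xi\rangle$ under $F$ and $G$ differ by at most $\eta$. Integrating by parts on $[-\rho,\rho]$, $\rho\ge1$, and using (5) for $G$, we obtain
$$|\hat F(u)-\hat G(u)|\le C\eta\rho+C\rho^{-\alpha_0}.$$
Choose $\rho$ large and then $\eta$ small. On the unit ball both transforms then lie in the disc $\{|w-1|\le1/2\}$. The exponents are minus their principal logarithms, and $|\psi_F-\psi_G|\le\min(\kappa,\varepsilon/2)$. □

We fix these $\kappa,\eta$ and write $\mathcal K=\mathcal K(\varepsilon,\kappa)$.

**Proposition 3.** Let $t>0$. If

1. $F\in\mathcal K$ has index $\alpha$,
2. $F^N$ is determined by an independent sample from $F$,

then
$$P\{D(F^N,F)>Cr_N(\alpha)+t\}\le e^{-cNt^2}.$$

**Proof.** Put $K_z(x)=\int_1^2k(x-\lambda z)\,d\lambda$. Then
$$D(F^N,F)=\sum_{j=0}^2\Big\|\frac1N\sum_{i=1}^NK_{2^j\xi^i}-\mathsf E_FK_{2^j\xi}\Big\|.$$
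We estimate the term $j=0$. The other two are treated identically.

We have $\|K_z\|\le C$. The integrals of $|k|$ along lines are uniformly bounded, so $\sup|K_z|\le C/(1+|z|)$. Therefore
$$\int K_z^2\le C/(1+|z|).\tag{11}$$

Let $A_0$ be the unit ball and $A_l=\{2^{l-1}<|x|\le2^l\}$ for $l\ge1$. If $l\ge1$ and $|z|\le2^{l-3}$, the rapid decay of $k$ gives $\int_{A_l}(|K_z|+K_z^2)\le C2^{-3l}$. For the remaining $z$ we use (5) and (11). Thus, for all $l\ge0$,
$$\mathsf E_F\int_{A_l}|K_\xi|\le C2^{-l\alpha},\qquad\mathsf E_F\int_{A_l}K_\xi^2\le C2^{-l(1+\alpha)}.$$

By the first bound, the expected $L^1$ error on $A_l$ is at most $C2^{-l\alpha}$. By the second bound and the Cauchy–Schwarz inequality, it is also at most $C2^{ls/2}2^{-l(1+\alpha)/2}N^{-1/2}$. Summing over $l$ gives $\mathsf E\,D(F^N,F)\le Cr_N(\alpha)$.

Changing one observation changes $D(F^N,F)$ by at most $6\|k\|/N$. The bounded differences inequality [7] finishes the proof. □

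### 2.3 Distributions That Are Hard to Distinguish

In this subsection $0<\alpha<2$ is fixed. Constants, including those implicit in $\asymp$, depend only on $s$ and $\alpha$.

**Proposition 4.** Let $N\ge1$, and let $\tau>0$ be below a sufficiently small constant. There exist

- a finite set $\mathcal I$ and weights $b_I>0$, $I\in\mathcal I$, with $\Sigma:=\sum_Ib_I\asymp\tau r_N(\alpha)$,
- real functions $\ell_I$ with $\|\ell_I\|\le Cb_I$,
- symmetric $\alpha$–stable distributions $F_e$, $e\in[-1,1]^{\mathcal I}$, with $2|u|^\alpha\le\psi_{F_e}(u)\le4|u|^\alpha$,

such that

1. $\|F_e-F_0-\sum_Ie_I\ell_I\|\le C\Sigma^2$;
2. $\|F_e^{\otimes N}-F_{e'}^{\otimes N}\|\le C\tau$ whenever $e$ and $e'$ differ in one coordinate;
3. for every $e\in\{-1,1\}^{\mathcal I}$ there is a 1–Lipschitz function $h_e$ with $|h_e|\le1/2$ and $\int h_e\sum_Ie_I\ell_I\ge c\Sigma$.

**Proof.** Let $p$ be the density with $\hat p=e^{-|u|^\alpha}$. Its Lévy density is a constant multiple of $|y|^{-s-\alpha}$, and $p(x)\asymp(1+|x|)^{-s-\alpha}$ by [1]. The radial profiles $p_s$ in different dimensions satisfy $\nabla p_s(x)=-2\pi x\,p_{s+2}(x)$, so $|\nabla^2p|\le Cp$. Also $p*p\le Cp$, because $p*p$ is a dilate of $p$.

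Let $\gamma$ on $R^{s-1}$ be the tensor power of a Daubechies wavelet of class $C^{s+3}$ with at least two vanishing moments [4]. It has compact support, $\int\gamma^2=1$, and it is orthogonal to affine functions. The functions $\gamma(2^j\theta-n)$, with integer $j$ and $n\in Z^{s-1}$, are pairwise orthogonal.

Let $J$ be the largest integer with $2^{J(s-1+\alpha)}\le N$. Let $\mathcal I$ consist of the pairs $I=(j,n)$ with $0\le j\le J$ and $n\in\{0,\dots,2^j-1\}^{s-1}$. Put
$$\delta_I=2^{-j},\qquad\gamma_I(\theta)=\gamma(2^j\theta-n),\qquad a_I=\tau\,(N\delta_I^{s-1+\alpha})^{-1/2},\qquad b_I=a_I\delta_I^{s-1+\alpha}.$$
Then $\Sigma=\tau N^{-1/2}\sum_{j\le J}2^{j(s-1-\alpha)/2}\asymp\tau r_N(\alpha)$.

Writing $y=(y',y_s)$, define
$$\nu_I(y)=|y_s|^{-s-\alpha}\gamma_I(y'/y_s),\qquad\psi_I(u)=\int(1-\cos\langle u,y\rangle)\,\nu_I(y)\,dy.$$
On the support of $\nu_I$ we have $|y_s|\asymp|y|$. For each $j$ the supports have bounded overlap, and $a_I\le\tau$ grows geometrically in $j$. Hence $\sum_Ia_I|\nu_I(y)|\le C\tau|y|^{-s-\alpha}$.

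For small $\tau$, it follows that $|u|^\alpha+\sum_Ie_Ia_I\psi_I$ is the exponent of a symmetric $\alpha$–stable distribution $Q_e$, and that it lies between $0$ and $2|u|^\alpha$. Let $F_e$ have the density $p_e=p*p*Q_e$.

*Step 1: a single perturbation.* Put
$$f_I(x)=\int_R|\rho|^{-1-\alpha}\Big\{\int p\big(x-\rho(\theta,1)\big)\gamma_I(\theta)\,d\theta\Big\}d\rho.$$
We claim that, with $\delta=\delta_I$,
$$\|f_I\|\le C\delta^{s-1+\alpha},\qquad|f_I|\le Cp.\tag{12}$$

The contribution of $|\rho|>1/\delta$ is bounded in absolute value by the convolution of $p$ with $|\nu_I|\mathbf 1_{\{|y_s|>1/\delta\}}$. The latter function has integral at most $C\delta^{s-1+\alpha}$ and is at most $Cp$. So this contribution satisfies (12).

For $|\rho|\le1/\delta$, put $v=(n\delta,1)$ and expand in $\theta$ around $n\delta$. The constant and linear terms integrate to zero. This contribution is therefore at most
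$$C\delta^{s+1}\int_{|\rho|\le1/\delta}|\rho|^{1-\alpha}p(x-\rho v)\,d\rho.\tag{13}$$
The integral of (13) over $x$ is at most $C\delta^{s-1+\alpha}$.

It remains to bound (13) pointwise. If $|x|\le1$ or $|x-\rho v|\ge|x|/2$, then $p(x-\rho v)\le Cp(x)$, so these $\rho$ contribute at most $Cp(x)$. In the other case $|\rho|\asymp|x|$ and $1<|x|\le C/\delta$. Since $p$ has bounded integrals along lines, these $\rho$ contribute at most $C\delta^{s+1}|x|^{1-\alpha}\le C|x|^{-s-\alpha}$. This proves (12).

Since $\int\gamma_I=0$, Fubini's theorem gives $\hat f_I=-\psi_I\hat p$.

*Step 2: assertions 1 and 2.* Put $\ell_I=a_If_I*p*p$ and $f^e=\sum_Ie_Ia_If_I$. By (12), $\|\ell_I\|\le Cb_I$ and $\|f^e\|\le C\Sigma$. Differentiating Fourier transforms, we find
$$\partial_tp_{te}\big|_{t=0}=\sum_Ie_I\ell_I,\qquad\partial_t^2p_{te}=f^e*f^e*Q_{te}.$$
Taylor's formula gives assertion 1.

Similarly, $\partial_{e_I}p_e=a_If_I*p*Q_e$. By (12), this function is at most $Ca_Ip_e$ in absolute value and has $L^1$ norm at most $Cb_I$. Hence
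$$\int\frac{(\partial_{e_I}p_e)^2}{p_e}\le Ca_Ib_I=C\tau^2/N.$$
Integrating in $e_I$, we get $\int(\sqrt{p_e}-\sqrt{p_{e'}})^2\le C\tau^2/N$. The squared Hellinger distance is subadditive under products, and the Hellinger distance dominates total variation up to a constant. This gives assertion 2.

*Step 3: assertion 3.* Fix $e\in\{-1,1\}^{\mathcal I}$. Put $\nu=\sum_Ie_Ia_I\nu_I$ and $\Psi=\sum_Ie_Ia_I\psi_I$. Take a smooth nonzero function $\omega\ge0$ with compact support in $(1,2)$, and define
$$U(y)=\sum_Ie_I\,\omega(\delta_Iy_s)\,\gamma_I(y'/y_s).$$
This function is compactly supported, of class $C^{s+3}$, and vanishes near the origin. The summands have bounded overlap. On the support of the summand $I$ we have $y_s\asymp1/\delta_I$. Therefore $U$ and its first two derivatives are bounded by $C$.

The orthogonality of the wavelets gives
$$\int U\nu=\sum_Ia_I\delta_I^{s-1}\int_0^\infty\rho^{-1-\alpha}\omega(\delta_I\rho)\,d\rho=c\Sigma.$$
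On the other hand, Fourier inversion gives $\int U\nu=-(2\pi)^{-s}\int\Psi\hat U$. Insert the partition of unity $\sum_l\chi(2^{-l}u)$. The function $\Psi$ is homogeneous of degree $\alpha$, and all moments of $k_1$ vanish. Hence
$$c\Sigma\le\sum_l\|\chi(2^{-l}\cdot)\Psi\|_A\,\sup|k_{1,l}*U|\le C\|\chi\Psi\|_A\sum_l2^{l\alpha}\min(1,4^{-l})\le C\|\chi\Psi\|_A.$$

Finally, let $k_2$ be the real even Schwartz function with $\hat k_2=\chi e^{3|u|^\alpha}$. The function $\mu=k_2*\sum_Ie_I\ell_I$ has transform $-\chi\Psi$. So
$$\int(k_2*\operatorname{sign}\mu)\sum_Ie_I\ell_I=\|\mu\|\ge c\Sigma.$$
A fixed small multiple of $k_2*\operatorname{sign}\mu$ is the required $h_e$. □

## 3 Main Results

We first define the estimator $\tilde F^N$. Take two disjoint parts of the sample, each of size $M=\lfloor N/2\rfloor$, with empirical distributions $F'$ and $F''$.

1. Choose $G\in\mathcal S$ that minimizes $d(G,F')$ up to $\eta/4$. Put $B=B_G$.
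2. Choose $G'\in\mathcal K$ that minimizes $D(G',BF'')$ up to $1/N$. Put $\tilde F^N=B^{-1}G'$.

The distributions in $\mathcal S$ have densities, so $\mathcal S$ and $\mathcal K$ are separable in total variation. To make the choices measurable, take the first admissible member of a fixed countable dense subset. The estimator depends only on the data, $s$ and $\alpha_0$.

**Theorem 1.** Let $s\ge2$, $0<\alpha_0<2$, $N\ge2$ and $0<t\le1$. If

1. $F$ is a nondegenerate stable distribution on $R^s$ with index $\alpha\in[\alpha_0,2]$,
2. $\xi^1,\dots,\xi^N$ are independent with distribution $F$,

then, with probability at least $1-Ce^{-cNt^2}$,
$$\|\tilde F^N-F\|\le C\,(r_N(\alpha)+t).\tag{14}$$
If, moreover, $\alpha_0>1$, then on the same event
$$W(\tilde F^N,F)\le C\sigma(F)\,(r_N(\alpha)+t).\tag{15}$$
In particular, $\mathsf E\|\tilde F^N-F\|\le Cr_N(\alpha)$. The constants depend only on $s$ and $\alpha_0$.

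**Proof.** By the Vapnik–Chervonenkis inequality for half–spaces [7], $d(F',F)\le\eta/4$ with probability at least $1-Ce^{-cN}$. On this event $d(G,F)\le\eta$, so $BF\in\mathcal K$ by Proposition 2.

Condition on the first part of the sample. Since $r_M\le Cr_N$, Proposition 3 gives $D(BF'',BF)\le Cr_N(\alpha)+t$ with probability at least $1-e^{-cNt^2}$. By the choice of $G'$,
$$D(G',BF)\le2D(BF'',BF)+1/N\le C(r_N(\alpha)+t).$$
Proposition 1 and the affine invariance of total variation give (14).

Let $B_0$ be the linear part of $B$. Since $BF\in\mathcal K$, for $|u|=1$ we have
$$\kappa\le\operatorname{Re}\psi_F(B_0^Tu)\le\sigma(F)^\alpha|B_0^Tu|^\alpha.$$
Thus $B^{-1}$ is Lipschitz with constant $C\sigma(F)$, and Proposition 1 gives (15).

The bound in expectation follows by integrating (14) in $t$, because $r_N\ge N^{-1/2}$ and the total variation distance is at most 2. □

**Corollary 1.** On the event of Theorem 1, the following holds simultaneously for all problems (1) with $|g_0|\le L$:

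1. $|\varphi(\tilde F^N)-\varphi(F)|\le CL(r_N(\alpha)+t)$;
2. every $\beta$–optimal decision for $\tilde F^N$ is $(\beta+CL(r_N(\alpha)+t))$–optimal for $F$.

If $\alpha_0>1$, the same holds for all problems in which $g_0(x,\cdot)$ is $L$–Lipschitz for every $x$, with $L\sigma(F)$ in place of $L$.

**Proof.** Combine Theorem 1 with (2). □

The next theorem shows that these rates cannot be improved, even if $\alpha$ is known and only a decision is required.

**Theorem 2.** Let $s\ge2$ and $0<\alpha<2$. There exists $c=c(s,\alpha)>0$ such that for every $N\ge1$ there are

1. a finite family $\mathcal F$ of symmetric $\alpha$–stable distributions with $2|u|^\alpha\le\psi_F(u)\le4|u|^\alpha$,
2. a problem (1) with finite $X$, $|g_0|\le1$, and $g_0(x,\cdot)$ 1–Lipschitz,

for which every decision rule $x^N=x^N(\xi^1,\dots,\xi^N)$ based on an independent sample satisfies
$$\max_{F\in\mathcal F}P_F\{\mathsf E_Fg_0(x^N,\xi)-\varphi(F)\ge c\,r_N(\alpha)\}\ge c.\tag{16}$$
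Here $\mathsf E_F$ integrates over a new vector $\xi$ only. Consequently, every estimator $G^N$ of $F$ satisfies
$$\max_{F\in\mathcal F}P_F\{\min(\|G^N-F\|,\,W(G^N,F))\ge c\,r_N(\alpha)/2\}\ge c.\tag{17}$$

**Proof.** Use Proposition 4. Put
$$X=\{-1,1\}^{\mathcal I},\qquad\mathcal F=\{F_e:e\in X\},\qquad g_0(x,z)=\int h_x\,dF_0-h_x(z).$$
Since $r_N\le C$, we have $\Sigma\le C\tau$. Assertion 1 of the proposition gives, for all $x,e\in X$,
$$\Big|\mathsf E_{F_e}g_0(x,\xi)+\int h_x\sum_Ie_I\ell_I\Big|\le C\tau\Sigma.\tag{18}$$
Taking $x=e$ and using assertion 3, we obtain $\varphi(F_e)\le-c\Sigma+C\tau\Sigma$.

Let $e$ be uniformly distributed on $X$, and let the sample be drawn from $F_e$. Write $\bar e_I$ for the conditional expectation of $e_I$ given the sample. Then $\mathsf E|\bar e_I|$ is half the total variation distance between the distributions of the sample given $e_I=1$ and given $e_I=-1$. By assertion 2 and convexity, $\mathsf E|\bar e_I|\le C\tau$. Conditioning on the sample, we get
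$$\mathsf E\int h_{x^N}\sum_Ie_I\ell_I\le\sum_I\|\ell_I\|\,\mathsf E|\bar e_I|\le C\tau\Sigma.$$

By (18), the expected excess cost of $x^N$ is therefore at least $(c-C\tau)\Sigma$. These constants do not depend on $\tau$, so we fix $\tau$ with $C\tau\le c/2$. By (18) again, the excess cost always lies between 0 and $C\Sigma$. Hence it is at least $c\Sigma/4$ with probability bounded away from zero. Since $\Sigma\asymp r_N(\alpha)$, this proves (16).

Given an estimator $G^N$, let $x^N$ minimize $\mathsf E_{G^N}g_0(x,\xi)$. By (2), its excess cost is at most $2\min(\|G^N-F\|,W(G^N,F))$. Thus (16) implies (17). □

## 4 Conclusion

Theorems 1 and 2 determine, up to constants, the minimax rate for estimating a nondegenerate stable distribution in every dimension $s\ge2$ and for every $0<\alpha<2$. They give the same rate for solving, in the worst case, the stochastic programs with bounded costs or, for $\alpha>1$, with Lipschitz costs.

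For $1<\alpha<2$ the Wasserstein rate is polynomially faster than that of the empirical distribution. In the plane it is $N^{-1/2}$ for every spectral measure, although the variance is infinite. For $s\ge3$ the exponent depends on the dimension, whichever method is used.

Proposition 1 and (6) also show that total variation is equivalent to $D$ on $\mathcal K$, and so is $W$ when $\alpha_0>1$. For comparison, the largest Wasserstein distance between one–dimensional marginals controls $W$ for general distributions only through a fractional power [8], [12].

The results assume an independent sample from an exactly stable distribution. The estimator is defined by minimization, and we make no claim about its computational cost. The program in Theorem 2 depends on $N$, and particular programs may be solvable faster. Operator stable distributions, whose coordinates have different tail indices, are not covered.

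## References

1. R. M. Blumenthal and R. K. Getoor: Some theorems on stable processes. Trans. Amer. Math. Soc. *95* (1960), 263–273.
2. T. Byczkowski, J. P. Nolan, and B. Rajput: Approximation of multidimensional stable densities. J. Multivariate Anal. *46* (1993), 13–31.
3. B. N. Cheng and S. T. Rachev: Multivariate stable futures prices. Math. Finance *5* (1995), 133–153.
4. I. Daubechies: Ten Lectures on Wavelets. SIAM, Philadelphia 1992.
5. Yu. Davydov and A. V. Nagaev: On two approaches to approximation of multidimensional stable laws. J. Multivariate Anal. *82* (2002), 210–239.
6. J. Dedecker and F. Merlevède: Behavior of the empirical Wasserstein distance in $R^d$ under moment conditions. Electron. J. Probab. *24* (2019).
7. L. Devroye and G. Lugosi: Combinatorial Methods in Density Estimation. Springer, New York 2001.
8. S. G. Bobkov and F. Götze: Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. arXiv:2412.10276.
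9. W. H. DuMouchel: On the asymptotic normality of the maximum–likelihood estimate when sampling from a stable distribution. Ann. Statist. *1* (1973), 948–957.
10. N. Fournier and A. Guillin: On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields *162* (2015), 707–738.
11. V. Kaňková: A remark on empirical estimates via economic problems. Institute of Information Theory and Automation, Academy of Sciences of the Czech Republic.
12. J. Niles–Weed and J. Shkrob: Nearly sharp comparison results for sliced and max–sliced Wasserstein distances. arXiv:2608.13374.
13. M. H. Neumann and M. Reiß: Nonparametric estimation for Lévy processes from low–frequency observations. Bernoulli *15* (2009), 223–248.
14. J. P. Nolan, A. K. Panorska, and J. H. McCulloch: Estimation of stable spectral measures. Math. Comput. Modelling *34* (2001), 1113–1122.
15. M. Pivato and L. Seco: Estimating the spectral measure of a multivariate stable distribution via spherical harmonic analysis. J. Multivariate Anal. *87* (2003), 219–240.
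16. S. J. Press: Estimation in univariate and multivariate stable distributions. J. Amer. Statist. Assoc. *67* (1972), 842–846.
17. S. Rachev and S. Mittnik: Stable Paretian Models in Finance. Wiley, Chichester 2000.
18. K. Sato: Lévy Processes and Infinitely Divisible Distributions. Cambridge University Press, Cambridge 1999.
19. A. B. Tsybakov: Introduction to Nonparametric Estimation. Springer, New York 2009.
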